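# Low-Rank PSD Approximation by Volume Sampling and One Adaptive Round

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof of the theorem of Clarkson and Woodruff on column-based approximation by positive semidefinite (PSD) matrices. Given symmetric $A\in\mathbb R^{n\times n}$, a rank $k$, and $\varepsilon\in(0,1]$, our algorithm selects a matrix $B$ of $O(k/\varepsilon)$ columns of $A$ and computes a PSD matrix $U$ of rank at most $k$. With constant probability, $\|A-BUB^\top\|_F^2\le(1+\varepsilon)\|A-A_{k,+}\|_F^2$, where $A_{k,+}$ is the nearest PSD matrix of rank at most $k$. The running time is $O(\mathtt{nnz}(A))+n\,\mathrm{poly}(k/\varepsilon)$, which removes the logarithmic factors from the original bound. The original proof rests on a spectral-norm guarantee for the selected columns. We replace that guarantee by a scalar telescoping sum, and need no matrix concentration inequalities, spectral sparsifiers, or projection-cost preserving sketches.

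## 1 Introduction

Kernel and covariance matrices are often compressed to the form $BUB^\top$, where $B$ holds a few columns of the matrix. The compressed matrix should usually be PSD and of prescribed rank, even when noise has made the input indefinite. Clarkson and Woodruff [7] showed that this is possible with $O(k/\varepsilon)$ columns and relative error $1+\varepsilon$, in time
$$O(\mathtt{nnz}(A)\log n)+n\,\mathrm{poly}((\log n)k/\varepsilon)+\mathrm{poly}(k/\varepsilon),$$
where $\mathtt{nnz}(A)$ counts the nonzero entries of $A$.

Their proof finds columns whose span has a projection $P$ with
$$\|A(I-P)\|_2^2\le(\varepsilon/k)\|A-A_k\|_F^2, \tag{1}$$
where $A_k$ is the best rank-$k$ approximation to $A$. Most of the depth lies in obtaining (1). It takes a fast approximate SVD [6], the spectral projection-cost preserving sketches of [8], a sampling step that relies on matrix concentration, the sparsifier of Batson, Spielman and Srivastava [2], and a composition result from [10]. The matrix $U$ is then found by a two-sided sketching method from [4].

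We know of no other proof of the full statement. Wang, Luo and Zhang [25] combine near-optimal column selection [3] with adaptive sampling and use $O(k/\varepsilon)$ columns, but their input is PSD, their output can have rank above $k$, and their algorithm is slower. Ridge leverage scores [9] give a convenient route to bounds like (1), at the price of a logarithmic factor in the number of columns. The sublinear-time algorithms of [19, 1] start from a PSD matrix and also use mixed spectral and Frobenius bounds. More recently, Epperly [13] analyzes randomly pivoted Cholesky for PSD inputs in the trace norm, and Chen et al. [5] study the choice of $U$ for indefinite inputs when the columns are given.

### 1.1 Our results

We prove the main theorem of [7] (Theorem 1, or Theorem 20, there) with a smaller time bound.

**Theorem 1** *[Restating Theorem 12] Let $A\in\mathbb R^{n\times n}$ be symmetric, $k\ge1$ an integer, and $0<\varepsilon\le1$. In $O(\mathtt{nnz}(A))+n\,\mathrm{poly}(k/\varepsilon)$ time one can find a matrix $B$ of $O(k/\varepsilon)$ columns of $A$ and a PSD rank-$k$ matrix $U$ such that, with probability at least $7/10$,*
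$$\|A-BUB^\top\|_F^2\le(1+\varepsilon)\|A-A_{k,+}\|_F^2 .$$

As usual, "rank-$k$" means of rank at most $k$. A remark in §6 shows how to make $\mathrm{rk}(U)=k$ exactly. The concluding remarks of [7] anticipated that the factor $\log n$ on $\mathtt{nnz}(A)$ could be removed, by a different method.

The same proof gives the symmetric counterpart, Theorem 2 of [7].

**Theorem 2** *[Restating Theorem 13] Theorem 1 also holds with "PSD" replaced by "symmetric" and $A_{k,+}$ replaced by $A_k$.*

Both proofs use only textbook linear algebra and probability. The citations below record where ideas come from, and every lemma is proved here.

### 1.2 Techniques, and Outline

We draw $2k$ columns by volume sampling, and then $O(k/\varepsilon)$ more in one round of adaptive sampling. Both kinds of sampling are due to Deshpande, Rademacher, Vempala and Wang [12]. The bound for the first stage (Lemma 6) is due to Guruswami and Sinop [14]. Following a constant-factor selection by one adaptive round is the pattern of [3, 4, 25].

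The main new point, in §3, is that this familiar procedure already suffices for rank-$k$ PSD approximation. In place of (1), we only need to control $\lambda^2\|z\|^2$ and $\|Az\|^2$ for $z=(I-P)v$, where $(\lambda,v)$ runs over $k$ eigenpairs of $A$. Each adaptive sample lowers $\|z\|^2$, in expectation, by at least a fixed multiple of $\|Az\|^2$. This one inequality bounds both quantities. It is the progress inequality of the randomized Kaczmarz and coordinate descent methods [23, 15], and we solve the resulting recurrence in the standard way (see, e.g., [21]).

In §4 we make the sampling fast by running it on $GA$, where $G$ is a sparse embedding. Deshpande and Rademacher [11] did this for volume sampling with a dense Gaussian $G$, which preserves all small volumes at once [16]. We observe that it is enough to preserve each volume on average, and that a sparse embedding does so. Simulation of adaptive sampling from sketches, up to total variation distance, also appears in [17].

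In §5 we compute $U$ by one sketched regression, as in [22], followed by projection onto the constraint set, as in [24]. The theorems are assembled in §6.

## 2 Notation and Preliminaries

Throughout, $A$ is a nonzero symmetric $n\times n$ matrix with columns $a_1,\dots,a_n$; the case $A=0$ is trivial. As in [7], we count arithmetic operations, and charge polynomial time for the eigendecomposition of a small matrix. Projections are orthogonal, $\bar P\equiv I-P$, and $X^+$ is the pseudo-inverse of $X$.

Let $\mathcal P_k$ be the set of PSD matrices of rank at most $k$, and let $M_{k,+}$ be a member of $\mathcal P_k$ nearest to the square matrix $M$ in Frobenius norm. For symmetric $M$, it is obtained by keeping the terms of the eigendecomposition with the $k$ largest positive eigenvalues, or all the positive ones if there are fewer. (This classical fact is immediate from the Hoffman–Wielandt inequality.) For general $M$, one first passes to $(M+M^\top)/2$, since antisymmetric matrices are orthogonal to symmetric ones. We write
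$$\Delta\equiv\|A-A_{k,+}\|_F^2,\qquad A_{-k}\equiv A-A_k,$$
and note that $\|A_{-k}\|_F^2\le\Delta$.

For a matrix $X$ with columns $x_1,\dots,x_n$ and $J\subseteq[n]$, let $X_J$ consist of the columns indexed by $J$. Let $P_J$ be the projection onto the columnspace of $A_J$, and define
$$\mathrm{cost}(J)\equiv\min\{\|A-Y\|_F^2:\ Y\in\mathcal P_k,\ Y=P_JYP_J\}.$$
Enlarging $J$ cannot increase the cost, and $\mathrm{cost}(J)\ge\Delta$. Also $\mathrm{cost}(J)\ge\|\bar P_JA\|_F^2$, because $\bar P_J(A-Y)=\bar P_JA$ for every feasible $Y$.

The squared volume $w_X(J)\equiv\det(X_J^\top X_J)$, with $w_X(\emptyset)=1$, obeys the base-times-height rule
$$w_X(J\cup\{j\})=w_X(J)\cdot\mathrm{dist}(x_j,\mathtt{colspace}(X_J))^2\qquad(j\notin J). \tag{2}$$
Let $e_r(X)\equiv\sum_{|J|=r}w_X(J)$. This is the sum of the $r\times r$ principal minors of $X^\top X$, so it equals the $r$'th elementary symmetric polynomial in the squared singular values of $X$.

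A *sparse embedding* $G\in\mathbb R^{s\times n}$ has one nonzero entry in each column $i$, namely a sign $\xi_i$ in row $h(i)$. All the $\xi_i\in\{\pm1\}$ and $h(i)\in[s]$ are uniform and independent. Forming $GA$ takes $O(\mathtt{nnz}(A)+sn)$ time. We use the following standard variance bound [6, 18, 20].

**Lemma 3** *For fixed matrices $X$ and $Y$ with $n$ rows,*
$$\mathbb E\,\|X^\top G^\top GY-X^\top Y\|_F^2\le\frac2s\|X\|_F^2\|Y\|_F^2 .$$

**Proof:** For a column $x$ of $X$ and a column $y$ of $Y$,
$$x^\top G^\top Gy-x^\top y=\sum_{i<j}\xi_i\xi_j\,\mathbf 1[h(i)=h(j)]\,(x_iy_j+x_jy_i).$$
The terms have mean zero and are uncorrelated. The mean square is therefore $\frac1s\sum_{i<j}(x_iy_j+x_jy_i)^2\le\frac2s\|x\|^2\|y\|^2$. Sum over all pairs of columns. ■

## 3 Good Columns

This section defines the sampling procedure and bounds the expected cost of its output. Running time is left to §4.

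**Definition 4 (two-stage sampling)** *Let $X$ have $n$ columns, let $m\ge1$ be an integer, and put $r=\min\{2k,\mathrm{rk}(X)\}$.*

1. *Draw a set $S\subseteq[n]$ of size $r$ with probability proportional to $w_X(S)$.*
2. *Draw $j_1,\dots,j_{2m}$ independently, each equal to $j\notin S$ with probability proportional to $w_X(S\cup\{j\})$. Skip this stage if no such weight is positive.*

*The output $J$ is the set of all indices drawn, so $|J|\le2k+2m$.*

In this section $X=A$, and we write $F\equiv\|\bar P_SA\|_F^2$. By (2), the second stage is skipped exactly when $F=0$. Otherwise it draws $j$ with probability $\|\bar P_Sa_j\|^2/F$.

We first identify what the columns have to achieve.

**Lemma 5** *Let $H=\sum_i\lambda_iv_iv_i^\top$, where the $v_i$ are orthonormal and $Av_i=\lambda_iv_i$. Let $P$ be a projection, and put $z_i=\bar Pv_i$. Then*
$$\|A-PHP\|_F^2\le\|A-H\|_F^2+\sum_i\left(5\lambda_i^2\|z_i\|^2+\|Az_i\|^2\right).$$

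**Proof:** Since $Pv_i=v_i-z_i$ and $v_i^\top z_i=\|z_i\|^2$,
$$\mathtt{tr}(APHP)=\sum_i\lambda_i(v_i-z_i)^\top A(v_i-z_i)=\sum_i\left(\lambda_i^2-2\lambda_i^2\|z_i\|^2+\lambda_iz_i^\top Az_i\right).$$
Also $\|PHP\|_F^2\le\sum_i\lambda_i^2$ and $\|A-H\|_F^2=\|A\|_F^2-\sum_i\lambda_i^2$. Expanding the square gives
$$\|A-PHP\|_F^2\le\|A-H\|_F^2+\sum_i\left(4\lambda_i^2\|z_i\|^2-2\lambda_iz_i^\top Az_i\right).$$
Finally, $-2\lambda_iz_i^\top Az_i\le\lambda_i^2\|z_i\|^2+\|Az_i\|^2$. ■

The first stage makes $F$ small.

**Lemma 6 ([12, 14])** $\mathbb E\,F\le2\|A_{-k}\|_F^2$.

**Proof:** If $r=\mathrm{rk}(A)$ then $F=0$, so assume $r=2k$. By (2),
$$\mathbb E\,F=\frac1{e_r(A)}\sum_{|S|=r}\ \sum_{j\notin S}w_A(S\cup\{j\})=(2k+1)\frac{e_{2k+1}(A)}{e_{2k}(A)} .$$
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$. Each monomial of $e_{2k+1}(A)$ has at least $k+1$ factors $\sigma_i^2$ with $i>k$, so it occurs at least $k+1$ times in the expansion of $e_{2k}(A)\sum_{i>k}\sigma_i^2$. Hence $(k+1)e_{2k+1}(A)\le e_{2k}(A)\|A_{-k}\|_F^2$, which gives the claim. ■

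The second stage makes the error terms of Lemma 5 small compared with $F$. The next lemma takes the place of (1).

**Lemma 7** *Fix $S$ with $F>0$, and let $P_t\equiv P_{S\cup\{j_1,\dots,j_t\}}$. Let $v$ be a unit vector with $Av=\lambda v$, and put $z_t=\bar P_tv$. Then*
$$\frac1m\sum_{t=m}^{2m-1}\mathbb E\left[5\lambda^2\|z_t\|^2+\|Az_t\|^2\right]\le\frac{6F}m .$$

**Proof:** Write $b_j=\bar P_Sa_j$. As $z_t$ is orthogonal to the columns of $A_S$, we have $b_j^\top z_t=a_j^\top z_t$ for all $j$. If $j_{t+1}=j$, then $b_j$ lies in the range of $P_{t+1}$. Since $z_{t+1}=\bar P_{t+1}z_t$,
$$\|z_t\|^2-\|z_{t+1}\|^2=\|P_{t+1}z_t\|^2\ge\frac{(b_j^\top z_t)^2}{\|b_j\|^2}.$$
Index $j$ is drawn with probability $\|b_j\|^2/F$. So, given the earlier draws, the right side has mean $\sum_j(a_j^\top z_t)^2/F=\|Az_t\|^2/F$. With $f_t\equiv\mathbb E\|z_t\|^2\in[0,1]$, this says
$$\mathbb E\|Az_t\|^2\le F\,(f_t-f_{t+1}). \tag{3}$$
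Summing (3) gives $\sum_{t=m}^{2m-1}\mathbb E\|Az_t\|^2\le F$.

Since $f_t$ is nonincreasing, it remains to show $\lambda^2f_m\le F/m$, and we may assume $f_m>0$. We have $\|Az_t\|\ge|v^\top Az_t|=|\lambda|\,\|z_t\|^2$. So (3) and Jensen's inequality give $\lambda^2f_t^2\le F(f_t-f_{t+1})$. For $0\le t<m$ it follows that
$$\frac1{f_{t+1}}-\frac1{f_t}\ge\frac{f_t-f_{t+1}}{f_t^2}\ge\frac{\lambda^2}F .$$
Summing gives $1/f_m\ge m\lambda^2/F$, as required. ■

**Lemma 8** *The output $J$ of two-stage sampling on $A$ satisfies*
$$\mathbb E\,\mathrm{cost}(J)\le\Delta+\frac{12k}m\|A_{-k}\|_F^2 .$$

**Proof:** Condition on $S$, and let $H=A_{k,+}$. If $F=0$, then $A_S$ spans the columnspace of $A$, so $H$ is feasible and $\mathrm{cost}(J)=\Delta$. Otherwise each $P_tHP_t$ is feasible, so $\mathrm{cost}(J)\le\|A-P_tHP_t\|_F^2$. Average this over $t=m,\dots,2m-1$, apply Lemma 5, and apply Lemma 7 to each of the at most $k$ eigenvectors appearing in $H$. In both cases,
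$$\mathbb E[\mathrm{cost}(J)\mid S]\le\Delta+6kF/m .$$
Lemma 6 completes the proof. ■

## 4 Sampling from a Sketch

Two-stage sampling sees its input only through the volumes of sets of at most $2k+1$ columns. We show that a sparse embedding changes each such volume very little on average, and deduce that we may sample from $GA$ instead of $A$.

**Lemma 9** *For a fixed set $T\subseteq[n]$ of size $d$, and a sparse embedding $G$ with $s$ rows,*
$$\mathbb E\,|w_{GA}(T)-w_A(T)|\le\sqrt{8d^3/s}\;w_A(T).$$

**Proof:** Write $A_T=QR$, where $Q$ has $d$ orthonormal columns and $R$ is square. Then $w_{GA}(T)=\rho\,w_A(T)$, where $\rho\equiv\det(Q^\top G^\top GQ)$. We must bound $\mathbb E|\rho-1|$.

First we show $\mathbb E\rho\le1$. Fix $h$. For a $d$-set $L\subseteq[n]$, let $q_L$ be the minor of $Q$ on rows $L$, and let $\xi_L=\prod_{i\in L}\xi_i$. By the Cauchy–Binet formula, applied twice,
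$$\rho=\sum_{K\subseteq[s],\,|K|=d}\Big(\sum_{L:\,h(L)=K}\pm\,\xi_L\,q_L\Big)^2,$$
where the signs $\pm$ do not depend on $\xi$. The random variables $\xi_L$ are orthonormal, and each $L$ occurs for at most one $K$. Hence $\mathbb E\rho\le\sum_Lq_L^2=\det(Q^\top Q)=1$.

Next let $\delta_1,\dots,\delta_d\ge-1$ be the eigenvalues of $D\equiv Q^\top G^\top GQ-I$. Then
$$\rho\ge\prod_{\delta_i<0}(1-|\delta_i|)\ge1-\sum_i|\delta_i|\ge1-\sqrt d\,\|D\|_F .$$
Lemma 3 gives $\mathbb E\|D\|_F\le\sqrt{2d^2/s}$. Therefore
$$\mathbb E|\rho-1|=\mathbb E(\rho-1)+2\,\mathbb E\max\{1-\rho,0\}\le2\sqrt{2d^3/s}.\qquad■$$

**Lemma 10** *Let $G$ be a sparse embedding with $s=800(2m+1)^2(2k+1)^3$ rows. The outputs $J$ and $\tilde J$ of two-stage sampling on $A$ and on $GA$ can be coupled so that $\Pr[\tilde J\ne J]\le1/10$, where the probability includes the choice of $G$. The set $\tilde J$ can be drawn in $O(\mathtt{nnz}(A))+n\,\mathrm{poly}(km)$ time.*

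**Proof:** Let $w$ and $\tilde w$ be nonnegative weight vectors with sums $W,\tilde W>0$. Draws proportional to $w$ and to $\tilde w$ can be coupled so that they differ with probability
$$\frac12\Big\|\frac wW-\frac{\tilde w}{\tilde W}\Big\|_1\le\frac{\|w-\tilde w\|_1+|W-\tilde W|}{2W}\le\frac{\|w-\tilde w\|_1}W . \tag{4}$$
If $\tilde w=0$, the last expression is $1$, so it bounds the probability of disagreement in that case too.

Fix $G$, and run the two procedures side by side, coupling each draw in this way until they first disagree. Let $r$ and $S$ be those of the run on $A$. The degenerate cases cause no difficulty, because $w_A(T)=0$ implies $w_{GA}(T)=0$. Indeed, the run on $GA$ uses the same $r$ unless all its weights on $r$-sets vanish. Given the same $S$, it skips the second stage whenever the run on $A$ does. So by (4) and a union bound,
$$\Pr[\tilde J\ne J\mid G]\le\frac{\sum_{|T|=r}|w_{GA}(T)-w_A(T)|}{\sum_{|T|=r}w_A(T)}+2m\,\mathbb E_S\frac{\sum_{j\notin S}|w_{GA}(S\cup\{j\})-w_A(S\cup\{j\})|}{\sum_{j\notin S}w_A(S\cup\{j\})},$$
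with $0/0$ read as $0$. Neither the denominators nor the distribution of $S$ depend on $G$. Taking expectations over $G$ and applying Lemma 9 to each term,
$$\Pr[\tilde J\ne J]\le(2m+1)\sqrt{8(2k+1)^3/s}=1/10 .$$

For the time bound, form $X=GA$ and $XX^\top$, and now let $r=\min\{2k,\mathrm{rk}(X)\}$. We carry out the first stage as in [11], revealing the sampled set one element at a time in uniformly random order. Given the set $T$ revealed so far, the next element is $j\notin T$ with probability proportional to the total weight of the $r$-sets containing $T'=T\cup\{j\}$. By repeated use of (2), that total is
$$w_X(T')\;e_{r-|T'|}(\bar\Pi X),$$
where $\Pi$ projects onto the columnspace of $X_{T'}$. Up to sign, the second factor is a coefficient of the characteristic polynomial of the $s\times s$ matrix $\bar\Pi XX^\top\bar\Pi$. Each of the at most $rn$ totals thus takes $\mathrm{poly}(s)$ time. So does each of the at most $n$ weights of the second stage. ■

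## 5 Fast Rank-$k$ Approximation

Once the columns are chosen, the best $U$ is determined by $Q^\top AQ$, where $Q$ is an orthonormal basis for their span. Computing that product directly is too slow, so we estimate it with a second sketch.

**Lemma 11** *Given $J\subseteq[n]$ and $0<\varepsilon\le1$, in $O(\mathtt{nnz}(A))+n\,\mathrm{poly}(|J|/\varepsilon)$ time one can find $U\in\mathcal P_k$ such that, with probability at least $9/10$,*
$$\|A-A_JUA_J^\top\|_F^2\le(1+\varepsilon)^2\,\mathrm{cost}(J).$$

**Proof:** If $A_J=0$, take $U=0$. Otherwise compute $R$ such that the $d\le|J|$ columns of $Q=A_JR$ are an orthonormal basis for the columnspace of $A_J$. Draw a fresh sparse embedding $G$ with $s=\lceil400d^2/\varepsilon^2\rceil$ rows, and compute
$$\tilde M=(GQ)^+(GA)Q,\qquad U=R\,\tilde M_{k,+}R^\top .$$
This takes the stated time, $U\in\mathcal P_k$, and $A_JUA_J^\top=Q\tilde M_{k,+}Q^\top$.

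Write $AQ=QM+N$, where $M=Q^\top AQ$ and $N=\bar P_JAQ$. Then $Q^\top N=0$ and $\|N\|_F^2\le\|\bar P_JA\|_F^2\le\mathrm{cost}(J)$. By Lemma 3 and Markov's inequality, the bounds
$$\|Q^\top G^\top GQ-I\|_F\le\frac12,\qquad\|Q^\top G^\top GN\|_F\le\frac\varepsilon4\|N\|_F$$
both hold except with probability at most $8d^2/s+32d/(\varepsilon^2s)\le1/10$. When they hold, $GQ$ has full column rank, and
$$\|\tilde M-M\|_F=\|(Q^\top G^\top GQ)^{-1}Q^\top G^\top GN\|_F\le\frac\varepsilon2\sqrt{\mathrm{cost}(J)} .$$

Let $\tilde A=A+Q(\tilde M-M)Q^\top$. Since $Q^\top\tilde AQ=\tilde M$, every $d\times d$ matrix $Z$ satisfies
$$\|\tilde A-QZQ^\top\|_F^2=\|\tilde A-Q\tilde MQ^\top\|_F^2+\|\tilde M-Z\|_F^2 .$$
The feasible matrices in the definition of $\mathrm{cost}(J)$ are exactly the $QZQ^\top$ with $Z\in\mathcal P_k$. So $Q\tilde M_{k,+}Q^\top$ is a feasible matrix nearest to $\tilde A$. Two uses of the triangle inequality, with $\|\tilde A-A\|_F=\|\tilde M-M\|_F$, give
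$$\|A-Q\tilde M_{k,+}Q^\top\|_F\le\sqrt{\mathrm{cost}(J)}+2\|\tilde A-A\|_F\le(1+\varepsilon)\sqrt{\mathrm{cost}(J)}.\qquad■$$

## 6 Rank-$k$ PSD and Symmetric Approximation

We now combine Lemmas 8, 10 and 11.

**Theorem 12** *Let $A\in\mathbb R^{n\times n}$ be symmetric, $k\ge1$ an integer, and $0<\varepsilon\le1$. In $O(\mathtt{nnz}(A))+n\,\mathrm{poly}(k/\varepsilon)$ time one can find a matrix $B$ of $O(k/\varepsilon)$ columns of $A$ and a PSD rank-$k$ matrix $U$ such that, with probability at least $7/10$,*
$$\|A-BUB^\top\|_F^2\le(1+\varepsilon)\|A-A_{k,+}\|_F^2 .$$

**Proof:** Let $m=\lceil120k/\varepsilon\rceil$. Draw $\tilde J$ as in Lemma 10, set $B=A_{\tilde J}$, and compute $U$ by Lemma 11. There are at most $2k+2m=O(k/\varepsilon)$ columns, and those two lemmas give the time bound.

Let $J$ be the output of two-stage sampling on $A$, coupled with $\tilde J$. The random variable $\mathrm{cost}(J)-\Delta$ is nonnegative, and by Lemma 8 its mean is at most $\varepsilon\Delta/10$. So $\mathrm{cost}(J)\le(1+\varepsilon)\Delta$ with probability at least $9/10$. The event $\tilde J=J$ and the conclusion of Lemma 11 each fail with probability at most $1/10$. With probability at least $7/10$ all three hold, and then
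$$\|A-BUB^\top\|_F^2\le(1+\varepsilon)^3\Delta\le(1+7\varepsilon)\Delta .$$
Running the algorithm with $\varepsilon/7$ in place of $\varepsilon$ proves the theorem. ■

To obtain $\mathrm{rk}(U)=k$ exactly, append $k+1$ copies of $a_1$ to $B$. Append to $U$ a diagonal block of order $k+1$ that is a projection of rank $k-\mathrm{rk}(U)$ annihilating the all-ones vector. The new $U$ is PSD of rank $k$, and $BUB^\top$ is unchanged.

**Theorem 13** *Theorem 12 also holds with "PSD" replaced by "symmetric" and $A_{k,+}$ replaced by $A_k$.*

**Proof:** We used three facts about $\mathcal P_k$:

- it is closed under the maps $Y\mapsto RYR^\top$;
- its member nearest to $A$ is a sum of at most $k$ terms of the eigendecomposition of $A$;
- its member nearest to a given square matrix $M$ can be computed in polynomial time.

All three hold for the symmetric matrices of rank at most $k$, where the nearest member to $M$ is $[(M+M^\top)/2]_k$. With $\mathrm{cost}$ and $\Delta$ defined through that class, the proofs apply unchanged. ■

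## 7 Concluding Remarks

Lemmas 5 and 7 use nothing about the first stage except its residual $F$. So any column selection method with $F=O(\|A_{-k}\|_F^2)$, followed by $O(k/\varepsilon)$ adaptive samples, yields columns that support a $(1+\varepsilon)$-optimal rank-$k$ PSD approximation with constant probability.

We chose constants and sketch sizes to keep the proofs short, and the polynomial in $k/\varepsilon$ is large. We do not address the results of [7] that dispense with column selection, some of which have a smaller, explicit polynomial multiplying $n$.
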